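# A Short Proof of Safe Subgame Exploitation in Two-Player Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who refines a blueprint strategy to exploit an opponent needs to know that the refinement is no more exploitable than the blueprint. Ge et al. (2024) establish this property, *adaptation safety*, for their OX-Search method by an induction over information sets. We give a short direct proof for finite two-player zero-sum games with perfect recall, any blueprint, and any family of disjoint subgames. Given an attack on the refined strategy, we let the attacker switch to the blueprint's counterfactual best response on entering a subgame. One subtraction shows that the switched attack earns at least as much against the blueprint as the original earns against the refinement. In the same setting, we also give brief proofs of the robust exploitation and bounded-multiplier guarantees of OX-Search.

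## 1. Introduction

Real-time search lets a player revise a precomputed blueprint in the part of the game that is actually reached (Burch et al., 2014; Brown & Sandholm, 2017; Moravčík et al., 2017). With a model of the opponent, the revision can also be aimed at that opponent's mistakes (Liu et al., 2022). OX-Search (Ge et al., 2024) does this under a local constraint: the opponent's counterfactual best response value must not rise at any information set where a subgame begins. Its main theorem says that exploitability in the whole game then cannot rise.

However, the opponent may react to the revision by playing differently *before* the subgame. The best responses to the old and new strategies can differ everywhere, so their payoffs cannot be compared term by term. Earlier proofs either carry an inequality back to the root by induction, or first analyze how the opponent's optimization separates across the subgame boundary.

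We avoid the issue by comparing the new best response with a strategy that copies it up to the boundary. Everything outside the subgames then cancels, and the constraints control what remains.

For finite two-player zero-sum games with perfect recall, our contributions are the following.

- **A short proof of adaptation safety.** We prove Theorem 4.3 of Ge et al. (2024) in full, using one auxiliary strategy and one three-line calculation. The argument starts from the definitions, treats all subgames at once, and has no induction or case analysis.
- **Short proofs of two companion guarantees.** We also recover their Theorems 4.4 and 4.6, the latter for any number of disjoint subgames with no loss in the bound.

The guarantees themselves are known. The contribution is the simplified argument.

## 2. Related Works

### 2.1. Safety Proofs for Subgame Solving

The safety theorem for one subgame is due to Burch et al. (2014, Theorem 1), who argue by induction from the subgame toward the root. Ge et al. (2024) follow that structure. Moravčík et al. (2016) introduce the subgame margin and relate it to the improvement in exploitability. Brown & Sandholm (2017) use induction for a stronger result that also accounts for the opponent's earlier mistakes.

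The closest arguments work directly at the subgame boundary. Kubíček et al. (2026, Theorem 1), who credit Moravčík et al. (2017), bound the improvement from one subgame below by a reach-weighted sum of improvements at its roots. Li & Huang (2026, Lemma 1) treat multiplayer games by splitting a deviation into play before the subgame and independent continuations inside it. Their Assumption 1 isolates the two structural facts that we also use: information sets do not cross the boundary, and a player's own reach is constant on each entry information set.

Splitting payoffs at the boundary, and the resulting weighted bound, belong to this earlier work. Comparing strategies through a hybrid of the two is also a standard device, familiar from the performance difference lemma (Kakade & Langford, 2002).

### 2.2. Safe Opponent Exploitation

Restricted Nash responses (Johanson et al., 2007) and Safe Exploitation Search (Liu et al., 2022) trade exploitation against exploitability through a parameter. Ganzfried & Sandholm (2015) measure safety against the value of the game. Ge et al. (2024) measure it against the blueprint, and theirs is the notion studied here.

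## 3. Notations and Background

### 3.1. Extensive-form Games

Throughout, the game is finite, two-player and zero-sum, with chance moves and perfect recall. Player 2 refines a strategy and player 1 is the opponent. Player 1 receives $u_1(z)$ at a terminal history $z$.

Each player's information sets, or infosets, partition all histories, including those where that player does not act. The *record* of a history lists, in order, player 1's infosets and actions along the path to it, with consecutive repetitions of an infoset listed once. Perfect recall for player 1 means that histories in the same infoset of player 1 have the same record.

A *subgame* $S$ is a set of histories closed under descendants and under both players' infosets. Its *entry histories* form the set $S_{top}$ of members with no proper prefix in $S$. Player 1's infosets cut $S_{top}$ into *entry infosets*, and we write $I\in S_{top}$ for these.

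A play never leaves a subgame. Given a family of disjoint subgames, each play therefore meets at most one entry history, and until then it lies outside all the subgames.

### 3.2. Strategies and Counterfactual Values

Let $\alpha$ and $\rho$ be behavior strategies of players 1 and 2. A history $h$ is reached with probability $\pi_1^\alpha(h)\pi_{-1}^\rho(h)$, where the first factor collects player 1's moves and the second collects those of player 2 and chance. By perfect recall, $\pi_1^\alpha$ is constant on each infoset of player 1.

We write $u_1(\alpha,\rho)$ for player 1's expected payoff, and $v^{\alpha,\rho}(h)$ for that payoff when play starts at $h$. If $v^*$ is the value of the game for player 1, the exploitability of $\rho$ is

$$\exp(\rho)=\max_\alpha u_1(\alpha,\rho)-v^*.$$

Let $I$ be a decision infoset or entry infoset of player 1. When the denominator is positive, its counterfactual value is

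$$v^{\alpha,\rho}(I)=\frac{\sum_{h\in I}\pi_{-1}^\rho(h)\,v^{\alpha,\rho}(h)}{\sum_{h\in I}\pi_{-1}^\rho(h)}.\tag{1}$$

An infoset with zero denominator is unreachable whatever player 1 does. We omit such infosets from all sums and constraints.

A *counterfactual best response* $CBR(\rho)$ is a best response that also maximizes each of these values, even at infosets that its own moves avoid. The counterfactual best response value is thus

$$CBV^\rho(I)=v^{CBR(\rho),\rho}(I)=\max_\alpha v^{\alpha,\rho}(I).\tag{2}$$

These are the standard objects in which the safety theorem is stated. Appendix B recalls why they exist and why the action-by-action form of the definition is equivalent.

## 4. Safety in Subgame Refinement

Fix a blueprint $\sigma_2$ and a family $\mathbb S$ of disjoint subgames. For each $S\in\mathbb S$, let $\sigma_2^S$ be a strategy that differs from $\sigma_2$ only inside $S$. The *refined strategy* $\sigma_2'$ follows $\sigma_2^S$ in each $S$ and $\sigma_2$ elsewhere. All these strategies give the same weight $\pi_{-1}(h)$ to every entry history $h$.

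The *margin* at $I\in S_{top}$ is

$$m(I)=CBV^{\sigma_2}(I)-CBV^{\sigma_2^S}(I).$$

### 4.1. Definition of the Switched Strategy

**Definition 4.1.** (Switched Strategy) For a strategy $\alpha$ of player 1, the switched strategy $\tilde\alpha$ follows $\alpha$ outside the subgames of $\mathbb S$ and follows $CBR(\sigma_2)$ inside them.

This is a valid strategy because no infoset crosses a subgame boundary. The following example shows why the switch is needed.

**Example 4.2.** Player 1 may stop for a payoff of $0$, or enter a matching pennies subgame that pays $1$ for a match and $0$ otherwise. The blueprint plays heads with probability $\frac34$, and the refinement plays uniformly. The margin is $\frac14$.

The attack "enter and play tails" earns $\frac12$ against the refinement and only $\frac14$ against the blueprint, so a fixed attack can benefit from a safe refinement. Its switched version, "enter and play heads", earns $\frac34$ against the blueprint.

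### 4.2. Guarantees of OX-Search

Let $\hat p$ be an estimated probability distribution on the entry infosets of $S$. OX-Search chooses $\sigma_2^S$ to maximize $\sum_{I\in S_{top}}\hat p(I)m(I)$ subject to

$$m(I)\ge0\qquad\text{for all }I\in S_{top}.\tag{3}$$

The blueprint is always feasible. Theorems 4.3, 4.4 and 4.6 below carry the numbers they have in Ge et al. (2024), and the proofs are in Appendix A.

**Theorem 4.3.** *If (3) holds in every $S\in\mathbb S$, then $u_1(\alpha,\sigma_2')\le u_1(\tilde\alpha,\sigma_2)$ for every strategy $\alpha$ of player 1. Consequently,*

$$\exp(\sigma_2')\le\exp(\sigma_2).$$

*In particular, this holds when OX-Search is applied to each subgame of $\mathbb S$.*

Theorem 4.3 converts any attack on the refinement into an attack on the blueprint that is at least as profitable. The opponent model plays no part in this. It matters only for the size of the gain.

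**Theorem 4.4.** *Let $\sigma_2^S$ be an output of OX-Search. Fix player 1's play outside $S$, and suppose that $S$ is entered with positive probability. Let $p(I)$ be the probability of entering at $I$, conditional on entering $S$. Put*

$$\epsilon=\max_{I:\,\hat p(I)>0}\frac{\hat p(I)-p(I)}{\hat p(I)},\qquad \delta=\max_\rho\min_{I\in S_{top}}\big(CBV^{\sigma_2}(I)-CBV^\rho(I)\big),$$

*where $\rho$ ranges over strategies that agree with $\sigma_2$ outside $S$. Let $U_S(\cdot)$ be player 2's expected payoff conditional on entering $S$, when player 1 responds optimally inside $S$. Then*

$$U_S(\sigma_2')\ge U_S(\sigma_2)+(1-\epsilon)\delta.$$

### 4.3. Gadget Game

The calculation behind Theorem 4.3 does not depend on the signs of the margins, so it also covers violated constraints.

**Corollary 4.5.** *If $\eta\ge0$ and $m(I)\ge-\eta$ at every entry infoset of every $S\in\mathbb S$, then $\exp(\sigma_2')\le\exp(\sigma_2)+\eta$.*

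The gadget game of Ge et al. (2024) replaces (3) by Lagrange multipliers bounded by some $\beta>0$. Up to a positive constant factor, it minimizes

$$F(\rho)=\max_{\alpha}\ \max_{0\le\lambda_I\le\beta}\ \sum_{I\in S_{top}}\big(\hat p(I)+\lambda_I\big)\big(v^{\alpha,\rho}(I)-CBV^{\sigma_2}(I)\big)\tag{4}$$

over strategies $\rho$ that agree with $\sigma_2$ outside $S$.

**Theorem 4.6.** *Let $\Delta=\max_z u_1(z)-\min_z u_1(z)$. If $\sigma_2^S$ minimizes (4) for every $S\in\mathbb S$, then*

$$\exp(\sigma_2')\le\exp(\sigma_2)+\frac{\Delta}{\beta}.$$

The error does not grow with the number of subgames, because a play enters at most one of them.

## 5. Comparison with Earlier Proofs

**Inductive proofs.** Following Burch et al. (2014), Ge et al. (2024) rank infosets by their distance from the subgames and prove an inequality at each one. This requires recursions for counterfactual best response values, with separate cases for the opponent's moves and for all other moves. Our proof evaluates no infoset outside the subgames, so the ranking, the recursions and the cases all disappear.

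**Direct proofs.** Kubíček et al. (2026) first show that the change in exploitability is governed by the subgame, and then compare values at its roots. Li & Huang (2026), whose result covers a broader setting, use a decomposition of deviations into independent continuations. Our proof has no separate stage of either kind. It subtracts the payoffs of two fixed profiles, and the continuation it uses is already named in the constraints. This comparison rests on the statements and proof outlines in those two papers, rather than on a line-by-line comparison with their appendices.

**What remains.** Like the inductive proofs, ours takes the definition of a counterfactual best response as given. Beyond that, it uses perfect recall once, to make $\pi_1^\alpha$ constant on an entry infoset.

That step cannot be removed. Suppose that player 1 moves first in Rock-Paper-Scissors and forgets the move, so that the three resulting histories form one entry infoset. Its value (1) is $0$ for every strategy of player 2. Replacing the uniform blueprint by "always rock" then satisfies (3), yet raises exploitability from $0$ to $1$.

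## 6. Conclusion

In finite two-player zero-sum games with perfect recall, the adaptation safety of OX-Search follows from switching the opponent's strategy at the subgame boundary. The same calculation bounds the cost of violated constraints, and hence the error of the gadget game.

## A. Proofs

### A.1. Proof of Theorem 4.3

*Proof.* Write $b=CBR(\sigma_2)$. The profiles $\langle\tilde\alpha,\sigma_2\rangle$ and $\langle\alpha,\sigma_2'\rangle$ agree outside the subgames. They therefore give the same probability to each play that enters no subgame, and to each entry history. Let $q(I)$ be their common probability of entering at $I$. From $h\in S_{top}$ onward, they play as $\langle b,\sigma_2\rangle$ and $\langle\alpha,\sigma_2^S\rangle$ respectively. Summing over $S\in\mathbb S$ and $I\in S_{top}$,

$$
\begin{aligned}
u_1(\tilde\alpha,\sigma_2)-u_1(\alpha,\sigma_2')
&=\sum_{S,I}\ \sum_{h\in I}\pi_1^\alpha(h)\,\pi_{-1}^{\sigma_2}(h)\Big(v^{b,\sigma_2}(h)-v^{\alpha,\sigma_2^S}(h)\Big)\\
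&=\sum_{S,I}q(I)\Big(v^{b,\sigma_2}(I)-v^{\alpha,\sigma_2^S}(I)\Big)\\
&\ge\sum_{S,I}q(I)\,m(I).
\end{aligned}\tag{5}
$$

The second line is definition (1), since $\pi_1^\alpha$ is constant on $I$. The third is definition (2). By (3), the last sum is nonnegative. Taking $\alpha$ to be a best response to $\sigma_2'$ gives

$$\exp(\sigma_2')=u_1(\alpha,\sigma_2')-v^*\le u_1(\tilde\alpha,\sigma_2)-v^*\le\exp(\sigma_2).\qquad\square$$

### A.2. Proof of Theorem 4.4

*Proof.* We shorten the argument of Ge et al. (2024) by removing its split according to the sign of $p-\hat p$.

Let $\rho\in\{\sigma_2,\sigma_2^S\}$. Grouping entry histories as in (5), player 1's payoff conditional on entering $S$ is $\sum_I p(I)v^{\alpha,\rho}(I)$. Playing $CBR(\rho)$ inside $S$ maximizes every term, so $U_S(\rho)=-\sum_I p(I)CBV^\rho(I)$. Also $U_S(\sigma_2')=U_S(\sigma_2^S)$, because these strategies agree in $S$ and on all paths to it.

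By definition, $\epsilon\le1$ and $p(I)\ge(1-\epsilon)\hat p(I)$ for every $I$. Since the margins are nonnegative,

$$U_S(\sigma_2')-U_S(\sigma_2)=\sum_I p(I)m(I)\ge(1-\epsilon)\sum_I\hat p(I)m(I)\ge(1-\epsilon)\delta.$$

For the last step, the choice $\rho=\sigma_2$ shows that $\delta\ge0$. A strategy attaining $\delta$ is therefore feasible for OX-Search, and its objective value is at least $\delta$. $\square$

### A.3. Proof of Corollary 4.5

*Proof.* Inequality (5) was derived without (3). The numbers $q(I)$ are probabilities of disjoint events, so its last sum is at least $-\eta$. For a best response $\alpha$ to $\sigma_2'$, we get $\exp(\sigma_2')\le u_1(\tilde\alpha,\sigma_2)+\eta-v^*\le\exp(\sigma_2)+\eta$. $\square$

### A.4. Proof of Theorem 4.6

*Proof.* As in Ge et al. (2024), compare with the blueprint: $F(\sigma_2^S)\le F(\sigma_2)\le0$, where the second inequality follows from (2). Fix $J\in S_{top}$. In (4), choose $\alpha=CBR(\sigma_2^S)$, $\lambda_J=\beta$, and all other multipliers zero. This gives

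$$-\beta\,m(J)\le\sum_I\hat p(I)m(I)\le\Delta.$$

Now apply Corollary 4.5 with $\eta=\Delta/\beta$. $\square$

## B. Discussion about Counterfactual Best Responses

A counterfactual best response is often described as a strategy that uses only actions of greatest counterfactual value at each decision infoset. We recall the standard backward induction showing that such strategies exist and are exactly those of Section 3.2. It involves a single fixed strategy $\rho$, and is what makes the notation $CBV^\rho$ well defined in any treatment of the theorem.

For a set $K$ of histories, none a proper prefix of another, put $W^\alpha(K)=\sum_{h\in K}\pi_{-1}^\rho(h)v^{\alpha,\rho}(h)$. Let $J$ be a decision infoset of player 1, and write $J\cdot a=\{h\cdot a:h\in J\}$. If $K$ is the root, an entry infoset, or a set of the form $J\cdot a$, then

$$W^\alpha(J)=\sum_a\alpha(J,a)\,W^\alpha(J\cdot a),\qquad W^\alpha(K)=c_K+\sum_{J'\in\mathrm{next}(K)}W^\alpha(J').\tag{6}$$

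Here $c_K$ collects the plays from $K$ on which player 1 does not act again, so it is independent of $\alpha$. The set $\mathrm{next}(K)$ consists of the infosets of player 1's first decisions at or after $K$. These decisions fill whole infosets, because the record of a decision history determines whether it is such a first decision.

Process the decision infosets in decreasing order of record length, and suppose that $b$ maximizes $W$ at all those processed before $J$. By the second identity in (6), $b$ maximizes each $W(J\cdot a)$, and these values do not depend on $b(J)$. By the first identity, $b$ maximizes $W(J)$ exactly when $b(J)$ is supported on actions with the greatest $W^b(J\cdot a)$.

This constructs $b$ and proves the equivalence at decision infosets. The second identity then shows that $b$ maximizes $W$ at the root and at every entry infoset. Hence $b$ is a best response and satisfies (2).
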